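# The movement needed to reach an equilibrium: optimal order and application to Becker's household behavior theory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider an equilibrium problem in $\mathbb R^m$ whose bifunction is learned by experience: $F(x,\cdot)$ becomes known only when $x$ is visited. We ask how far one must travel to reach a solution. For solvable monotone problems with the usual convexity and semicontinuity properties, we construct a method that converges to a solution by strictly advantageous moves of total Euclidean length at most $c\sqrt m\,D+\varepsilon$. Here $D$ is the initial distance to the solution set, $c$ is universal and $\varepsilon>0$ is arbitrary. No method improves the order $\sqrt m$. The main step is an entropic regularization with a hierarchy of temperatures, which yields an $O(\sqrt m)$-competitive rule for chasing nested convex sets in Euclidean space. This removes the logarithm from the bound $O(\sqrt{m\log m})$ of Bubeck, Klartag, Lee, Li and Sellke, and matches the lower bound of Friedman and Linial. We also find the optimal order for each $\ell_p$ norm with $1<p\le\infty$. The results concern distance travelled, not computing time. They are applied to a household that discovers its tastes by consuming.

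**Keywords** Equilibrium problem · Regularization · Nested convex body chasing · Worthwhile moves · Variational traps · Household behavior

## 1 Introduction

Throughout, $K$ is a nonempty closed convex subset of $\mathbb R^m$ and $F:K\times K\to\mathbb R$ has the following properties:

- (P1) $F$ vanishes on the diagonal;
- (P2) each function $F(\cdot,y)$ is upper semicontinuous;
- (P3) each function $F(x,\cdot)$ is convex and lower semicontinuous.

The equilibrium problem $EP(F,K)$ asks for a point $x^*\in K$ with

$$F(x^*,y)\ge0,\qquad\forall y\in K;\tag{1}$$

see Fan (1972) and Blum and Oettli (1994). We write $S(F,K)$ for the set of solutions. The problem is monotone if

- (P4) $F(x,y)+F(y,x)\le0$ for all $x,y\in K$.

Monotone problems are often solved by regularization (Moudafi 1999). Cruz Neto et al. (2022) developed an abstract version of this approach and applied it to a dynamic form of the household model of Becker (1965). In their model, $-F(x,y)$ is the advantage that a household with experience $x$ sees in moving to $y$. Solutions are called desires, and the successive regularized equilibria describe a transition towards a desire.

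This interpretation raises a question that convergence theorems do not answer. To solve a regularized problem, the household needs information about experiences that it has not had. It can obtain this information only by moving. In the variational rationality approach (Soubeyran 2009), moving is costly and has to be worthwhile. How much movement does it take to find a desire, compared with the distance $D$ that a fully informed household would cover?

For convex minimization, steepest descent curves have length at most a dimensional constant times $D$ (Manselli and Pucci 1991), but the constant grows very fast. An equilibrium problem has no objective function to descend. What remains is the fact that each set $\{y:F(x,y)\le0\}$ contains the solutions of a monotone problem, which is the basis of the methods of Iusem and Sosa (2003).

This leads to *nested convex body chasing*. Closed convex sets $C_1\supset C_2\supset\cdots$ are revealed one at a time, and a player starting at $x^0$ must enter each one before seeing the next. A rule is $\rho$-competitive if its first $T$ moves have total length at most $\rho\operatorname{dist}(x^0,C_T)$. In Euclidean space, the example of Friedman and Linial (1993) gives $\rho\ge\sqrt m$. Bansal et al. (2018) obtained a finite ratio, and Argue et al. (2019) obtained $O(m\log m)$. The best bound known to us is $O(\sqrt{m\log m})$, proved by Bubeck et al. (2020) with Gaussian-weighted centroids and Steiner points. They also treated the $\ell_p$ norms up to logarithmic factors. For sets that are not nested, see Sellke (2020) and Argue et al. (2021). For a recent use of movement bounds in oracle complexity, see Martínez-Rubio and Guzmán (2026).

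We have two goals. The first is to prove that the optimal Euclidean ratio for nested sets has order exactly $\sqrt m$ (Theorem 3). The second is to settle the corresponding question for equilibria. A solvable problem satisfying (P1)–(P4) can be solved by strictly advantageous moves of total length $O(\sqrt m\,D)+\varepsilon$, and this order is optimal (Theorems 4 and 5). For the $\ell_p$ norm with fixed $1<p\le\infty$, the optimal order is $m^{\max\{1/2,\,1-1/p\}}$.

The idea is to associate with each convex set a probability law on it. Its barycenter may oscillate when the set undergoes many small cuts, so the player follows it only loosely, using the spread of the law as a buffer. We build the law from increments at decreasing scales, with a lower temperature at each finer scale. The low temperatures keep the total variation of a potential of order $m$, with no logarithm. The law is not log-concave in general, but enough log-concavity survives to make the buffer stable.

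Section 2 collects definitions and known facts. Section 3 constructs the regularization, and Section 4 gives the algorithms. Lower bounds are proved in Section 5. Section 6 returns to the household, and Section 7 concludes.

## 2 Preliminaries

Let $\|\cdot\|$ be a norm on $\mathbb R^m$, with closed unit ball $B$ and dual norm $\|\cdot\|_*$. The function $\iota\{A\}$ equals $0$ on $A$ and $+\infty$ elsewhere. The letters $c,c_1$ denote universal constants.

**Definition 1** The norm is *$2$-convex with constant* $\mu\ge1$ if

$$\Big\|\frac{x+y}2\Big\|^2+\frac1\mu\Big\|\frac{x-y}2\Big\|^2\le\frac{\|x\|^2+\|y\|^2}2,\qquad\forall x,y\in\mathbb R^m.\tag{2}$$

**Example 1** The Euclidean norm has $\mu=1$. For $1<p\le2$, the $\ell_p$ norm has $\mu=1/(p-1)$ (Ball et al. 1994).

**Definition 2** A *method* is given $K$ and $x^0\in K$. It generates points $x^k\in K$, where $x^{k+1}$ depends on $F$ only through $F(x^0,\cdot),\dots,F(x^k,\cdot)$. A method that stops repeats its last point. Its *movement* is $L=\sum_{k\ge0}\|x^{k+1}-x^k\|$. It *solves* $EP(F,K)$ if $x^k$ converges to a point of $S(F,K)$. A randomized method may also use an independent random seed, and it must then converge almost surely.

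We will use the set of dual solutions

$$M(F,K)=\{x^*\in K:\ F(x,x^*)\le0\ \ \forall x\in K\}.$$

Under (P4) we have $S(F,K)\subset M(F,K)$. The same inclusion holds if $F$ is pseudomonotone, that is, if $F(x,y)\ge0$ implies $F(y,x)\le0$.

**Theorem 1** (Fan 1972) *If (P1)–(P3) hold and $K$ is compact, then $S(F,K)\ne\emptyset$.*

**Lemma 1** (Prékopa–Leindler; see Gardner 2002) *Let $0<t<1$ and let $u,v,w\ge0$ be Borel functions on $\mathbb R^m$. If $w((1-t)x+ty)\ge u(x)^{1-t}v(y)^t$ for all $x,y$, then $\int w\ge(\int u)^{1-t}(\int v)^t$.*

We also use Pinsker's inequality in the following form. If the relative entropy of one law with respect to another is at most $h$, then the two laws have a coupling whose components differ with probability at most $\sqrt h$.

## 3 A regularization with many temperatures

In Sections 3 and 4 the norm satisfies (2). For $j\ge1$, put

$$\theta_j=2^{1-j},\qquad\sigma_j=\theta_j^{30},\qquad\delta_j=2^{-36}\theta_j^{13},\qquad r_j=\sqrt\mu\,\theta_j^{28}.\tag{3}$$

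Let $\gamma_j$ be the probability density on $\mathbb R^m$ proportional to $\exp(-\|z\|^2/(2\sigma_j^2))$. Let $\mathcal C$ be the family of closed convex sets that meet $\sqrt m\,B$.

Fix $J\ge2$. For $z=(z_1,\dots,z_J)\in(\mathbb R^m)^J$, write $s_0=0$ and $s_j=z_1+\dots+z_j$. Call $G:(\mathbb R^m)^J\to(-\infty,+\infty]$ *admissible* if it is Borel and has an affine minorant. For such a function, set $G_J=G$ and define successively

$$G_{j-1}(z_1,\dots,z_{j-1})=-\theta_j\log\int e^{-G_j(z_1,\dots,z_j)/\theta_j}\,\gamma_j(z_j)\,dz_j,\qquad\Lambda[G]=G_0.\tag{4}$$

Each $G_j$ again has an affine minorant. The functional $\Lambda$ is monotone and commutes with the addition of constants.

For $C\in\mathcal C$, let

$$G^C=\iota\{s_J\in C+\sigma_{J+1}\sqrt m\,B\},\qquad\Phi(C)=\Lambda[G^C].$$

The set $C+\sigma_{J+1}\sqrt m\,B$ has positive volume, so $G_j^C$ is finite and nonnegative for $j<J$. Let $P_C$ be the law of $z$ with conditional densities

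$$p_j^C(z_j\mid z_1,\dots,z_{j-1})=\gamma_j(z_j)\,e^{(G^C_{j-1}-G^C_j)/\theta_j},\tag{5}$$

and let $E_C$ denote expectation under this law.

**Remark 1** Formula (5) is the Gibbs formula for an entropic regularization in which the relative entropy of the $j$th increment has weight $\theta_j$. Recursions of the form (4) are familiar from spin glass theory; see Guerra (2003). The proof of Lemma 4 below adapts an argument of Maurey (1991); see also Bobkov and Ledoux (2000). Lemma 5 is an analogue of a classical estimate for log-concave measures (Borell 1974).

**Lemma 2** *Let $Q(z)=\sum_{i=1}^J\theta_i\|z_i\|^2/(2\sigma_i^2)$ and $C\in\mathcal C$.*

*(i) Let $G,G',G''$ be admissible and $0<t<1$. If*

$$(G+Q)((1-t)z+tz')\le(1-t)(G'+Q)(z)+t(G''+Q)(z'),\qquad\forall z,z',$$

*then $\Lambda[G]\le(1-t)\Lambda[G']+t\Lambda[G'']$.*

*(ii) If $f$ is admissible and depends only on $z_1,\dots,z_j$, then*

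$$-\theta_j\log E_Ce^{-f/\theta_j}\le\Lambda[G^C+f]-\Phi(C)\le-\log E_Ce^{-f}.\tag{6}$$

*(iii) Let $C'\subset C$ belong to $\mathcal C$, and let $j<J$. The law of $(z_1,\dots,z_j)$ under $P_{C'}$ has relative entropy at most $(\Phi(C')-\Phi(C))/\theta_j$ with respect to its law under $P_C$.*

*Proof* (i) Let $Q_j$ be the sum of the first $j$ terms of $Q$. Suppose that the assumed inequality holds for $G_j+Q_j$, $G'_j+Q_j$ and $G''_j+Q_j$. Divide these functions by $-\theta_j$, exponentiate, and apply Lemma 1 in the variable $z_j$. The normalizing constant of $\gamma_j$ cancels, and we obtain the inequality with $j-1$ in place of $j$. The case $j=0$ is the assertion.

(ii) Put $f_J=f$ and $f_{i-1}=-\theta_i\log\int e^{-f_i/\theta_i}p_i^C\,dz_i$. By (4) and (5), $(G^C+f)_i=G_i^C+f_i$ for every $i$. Hence the middle term of (6) is $f_0$. Also, $f_j=f$.

By Hölder's inequality, an expression $-\theta\log Ee^{-f/\theta}$ is nondecreasing in $\theta$. Replacing all of $\theta_1,\dots,\theta_j$ by $\theta_j$ in the recursion for $f_0$ therefore gives a lower bound. Replacing them all by $1$ gives an upper bound. In each case the iterated integrals combine into one expectation, and (6) follows.

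(iii) Put $f_i=G_i^{C'}-G_i^C\ge0$ for $0\le i\le j$. Then $\log(p_i^{C'}/p_i^C)=(f_{i-1}-f_i)/\theta_i$. Conditional relative entropies are nonnegative, so the numbers $E_{C'}f_i$ are finite and nonincreasing. By the chain rule, the relative entropy in question equals

$$\sum_{i=1}^j\frac{E_{C'}f_{i-1}-E_{C'}f_i}{\theta_i}\le\frac{f_0}{\theta_j}.\qquad\square$$

The next lemma uses the summability of the temperatures. Its bound does not depend on $J$.

**Lemma 3** *For every $C\in\mathcal C$ we have $0\le\Phi(C)\le48m$.*

*Proof* Choose $x^*\in C\cap\sqrt m\,B$. Let $A_j$ be the supremum of $G_j^C$ over the set $\{\|s_j-x^*\|\le\sigma_{j+1}\sqrt m\}$. Then $A_J=0$ and $A_0=\Phi(C)$.

Suppose that $\|s_{j-1}-x^*\|\le\sigma_j\sqrt m$. The vectors $z_j$ with $\|s_j-x^*\|\le\sigma_{j+1}\sqrt m$ form a ball contained in $2\sigma_j\sqrt m\,B$. Moreover,

$$\int e^{-\|x\|^2/2}\,dx=2^{m/2}\Gamma(m/2+1)\operatorname{vol}(B)\le(2m)^{m/2}\operatorname{vol}(B).$$

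Hence this ball has $\gamma_j$-measure at least $(e^{-2}2^{-1/2}\sigma_{j+1}/\sigma_j)^m\ge e^{-24m}$. By (4), $A_{j-1}\le A_j+24m\theta_j$. We conclude by summing, since $\sum_j\theta_j\le2$. $\square$

We now show that the fine increments are small in each fixed direction. Put $v_j=\mu\sum_{i>j}\sigma_i^2/\theta_i$. By (3), $v_0\le2\mu$, and $2\sqrt{v_j}\le r_j$ for $j\ge1$.

**Lemma 4** *Let $0\le j<J$, $\|a\|_*\le1$ and $\ell=\langle a,s_J-s_j\rangle$. For $C'\subset C$ in $\mathcal C$,*

$$\operatorname{Var}_C(\ell)\le2v_j,\qquad|E_{C'}\ell-E_C\ell|\le2\sqrt{v_j\,(\Phi(C')-\Phi(C))}.$$

*Proof* By (6), all exponential moments of $\ell$ are finite. By (6) and Jensen's inequality,

$$\Lambda[G^C+t\ell]\le\Phi(C)+tE_C\ell,\qquad t\in\mathbb R.\tag{7}$$

Inequality (2) gives

$$Q\Big(\frac{z+z'}2\Big)\le\frac{Q(z)+Q(z')}2-\sum_{i=1}^J\frac{\theta_i\|z_i-z_i'\|^2}{8\mu\sigma_i^2}.$$

On the other hand,

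$$\frac{|t|}2\|z_i-z'_i\|\le\frac{\theta_i\|z_i-z_i'\|^2}{8\mu\sigma_i^2}+\frac{t^2\mu\sigma_i^2}{2\theta_i}.$$

Since $G^C$ is convex, Lemma 2(i) applies at the midpoint to the functions $G^C-t^2v_j/2$, $G^C+t\ell$ and $G^C-t\ell$. It yields

$$2\Phi(C)-t^2v_j\le\Lambda[G^C+t\ell]+\Lambda[G^C-t\ell].$$

Applying (7) to the last term, we obtain

$$\Lambda[G^C+t\ell]\ge\Phi(C)+tE_C\ell-t^2v_j.\tag{8}$$

Together with (6), this gives $E_Ce^{-t(\ell-E_C\ell)}\le e^{t^2v_j}$. The variance bound follows by expanding at $t=0$.

Finally, $G^C\le G^{C'}$. Combining (8) for $C$ with (7) for $C'$, we get

$$t(E_C\ell-E_{C'}\ell)\le\Phi(C')-\Phi(C)+t^2v_j.$$

Optimizing over $t$ completes the proof. $\square$

For the coarse increments, the variance is controlled by the mean absolute deviation. Thus a rare event cannot account for most of the spread.

**Lemma 5** *Let $C\in\mathcal C$, $1\le j\le J$, $a\in\mathbb R^m$ and $\xi=\langle a,s_j\rangle$. Then*

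$$\sqrt{\operatorname{Var}_C(\xi)}\le9\,\theta_j^{-2}\,E_C|\xi-E_C\xi|.$$

*Proof* Write $\theta=\theta_j$, $\zeta=\xi-E_C\xi$ and $n=E_C|\zeta|$. We may assume that $n>0$. Define

$$I(t)=\Lambda[G^C+\iota\{\zeta\ge t\}]-\Phi(C),\qquad T(t)=-\log P_C(\zeta\ge t).$$

The function $I$ is nondecreasing, and it is convex by Lemma 2(i). By (6), $\theta T\le I\le T$.

Put $w=2n/\theta$. The positive and negative parts of $\zeta$ both have mean $n/2$. Hence each of the events $\{\zeta<-w\}$ and $\{\zeta\ge w\}$ has probability at most $\theta/4$. It follows that

$$I(-w)\le-\log(1-\theta/4)\le\theta/3,\qquad I(w)\ge\theta\log4\ge4\theta/3.$$

By convexity, $T(t)\ge I(t)\ge\theta t/(2w)$ for all $t\ge w$. The same argument applies to $-\zeta$. Therefore

$$E_C\zeta^2\le w^2+\int_0^\infty4t\,e^{-\theta t/(2w)}\,dt=w^2+\frac{16w^2}{\theta^2}\le\frac{68n^2}{\theta^4}.\qquad\square$$

The following theorem contains everything that the algorithms need. The sets $Z_\kappa(C)$ are the buffers described in the introduction. They are dilates of the centroid body of the law of $s_J$.

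**Theorem 2** *To each $C\in\mathcal C$ one can assign a number $\Phi(C)\in[0,48m]$, a point $b(C)$ and nonempty compact convex sets $Z_\kappa(C)$, $\kappa\ge0$, with the following properties.*

*(i) $\Phi(\mathbb R^m)=0$, $b(\mathbb R^m)=0$, $Z_0(C)=\{b(C)\}$, and $Z_\kappa(C)\subset C$ for $\kappa\le1/2$.*

*(ii) If $C'\subset C$, then $\|b(C')-b(C)\|^2\le8\mu\,(\Phi(C')-\Phi(C))$.*

*(iii) If $C'\subset C$, $\Phi(C')-\Phi(C)<\delta_j$ and $\kappa\le1/2$, then*

$$Z_\kappa(C)\subset Z_{\kappa+\theta_j/8}(C')+r_jB.$$

*Proof* We first keep $J$ fixed. Define

$$b(C)=E_Cs_J,\qquad N_C(a)=E_C|\langle a,s_J-b(C)\rangle|.$$

The function $N_C$ is a seminorm. For $C=\mathbb R^m$, the law $P_C$ is the product of the symmetric laws $\gamma_j$, so both $\Phi$ and $b$ vanish. Lemma 4 with $j=0$ gives (ii) and the bound $N_C(a)\le2\sqrt\mu\,\|a\|_*$.

The number $N_C(a)/2$ is the mean of the positive part of $\langle a,s_J-b(C)\rangle$. Since $s_J\in C+\sigma_{J+1}\sqrt m\,B$ almost surely,

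$$\langle a,b(C)\rangle+\tfrac12N_C(a)\le\sup_{x\in C}\langle a,x\rangle+\sigma_{J+1}\sqrt m\,\|a\|_*.\tag{9}$$

Now let $j<J$, $C'\subset C$, $\Phi(C')-\Phi(C)\le\delta_j$ and $\|a\|_*=1$. Let $\xi$ and $\xi'$ have the laws of $\langle a,s_j\rangle$ under $P_C$ and $P_{C'}$. Denote their mean absolute deviations by $n$ and $n'$. By Lemma 2(iii) and Pinsker's inequality, they can be coupled so that they differ with probability $\eta\le2^{-18}\theta_j^6$.

Put $\Delta=E|\xi-\xi'|$. Then $|E\xi-E\xi'|\le\Delta$ and $n\le n'+2\Delta$. We integrate the inequality

$$|\xi-\xi'|\le|\xi-E\xi|+|\xi'-E\xi'|+\Delta$$

over the event $\{\xi\ne\xi'\}$. The Cauchy–Schwarz inequality and Lemma 5 give

$$\Delta\le9\sqrt\eta\,\theta_j^{-2}(n+n')+\eta\Delta\le\frac{18}{512}\,\theta_j(n'+\Delta)+2^{-18}\Delta.$$

Hence $\Delta\le\theta_jn'/16$.

Lemma 4 controls the remaining increments. It gives

$$\langle a,b(C)-b(C')\rangle\le\Delta+2\sqrt{\delta_jv_j},\qquad N_C(a)\le n+\sqrt{2v_j},\qquad n'\le N_{C'}(a)+\sqrt{2v_j}.$$

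For $\kappa\le1/2$ we obtain

$$\begin{aligned}
\langle a,b(C)-b(C')\rangle+\kappa N_C(a)&\le\kappa n'+2\Delta+2\sqrt{\delta_jv_j}+\kappa\sqrt{2v_j}\\
&\le(\kappa+\theta_j/8)N_{C'}(a)+2\sqrt{v_j}.
\end{aligned}$$

By homogeneity, for every $a$,

$$\langle a,b(C)\rangle+\kappa N_C(a)\le\langle a,b(C')\rangle+(\kappa+\theta_j/8)N_{C'}(a)+r_j\|a\|_*.\tag{10}$$

Finally, let $J\to\infty$. For each $C$ and $a$, the quantities $\Phi(C)$, $b(C)$ and $N_C(a)$ are bounded uniformly in $J$. Replace them by their limits along one fixed free ultrafilter. Each $N_C$ remains a seminorm, and (ii) is preserved. Inequality (9) holds without its last term. Inequality (10) holds whenever the limiting potentials differ by less than $\delta_j$.

Let $Z_\kappa(C)$ be the compact convex set with support function $a\mapsto\langle a,b(C)\rangle+\kappa N_C(a)$. Then (9) gives the inclusion in (i), and (10) gives (iii). $\square$

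## 4 Algorithms with optimal order of movement

### 4.1 Chasing nested convex sets

In Theorem 2(iii), the error $r_j$ is much smaller than the permitted change $\delta_j$ of the potential when $j$ is large. The corrections needed at the different scales therefore have a summable total cost.

**Theorem 3** *Assume (2). There is a deterministic rule that assigns a point $u^k\in C_k$ to a starting point $u^0$ and nonempty closed convex sets $C_1\supset\dots\supset C_k$, in such a way that*

$$\sum_{k=1}^T\|u^k-u^{k-1}\|\le c\sqrt{\mu m}\,\operatorname{dist}(u^0,C_T),\qquad\forall T\ge1.\tag{11}$$

*If $\sup_k\operatorname{dist}(u^0,C_k)<\infty$, then also*

$$\sum_{k\ge1}\|u^k-u^{k-1}\|^{1/2}<\infty.\tag{12}$$

*Proof* We take $u^0=0$, and suppose first that every $C_k$ belongs to $\mathcal C$. The numbers $\Phi(C_k)$ are nondecreasing. For $j\ge1$, let $t_j(k)$ be the least index $t\ge1$ such that

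$$\lfloor\Phi(C_t)/\delta_j\rfloor=\lfloor\Phi(C_k)/\delta_j\rfloor.$$

Since $\delta_j/\delta_{j+1}$ is an integer, we have $t_j(k)\le t_{j+1}(k)\le k$ and $t_j(t_{j+1}(k))=t_j(k)$. Also, $\Phi(C_k)-\Phi(C_{t_j(k)})<\delta_j$. As $k$ increases, $t_j(k)$ changes at most $n_j=48m/\delta_j$ times.

Put $\kappa_1=0$ and $\kappa_{j+1}=\kappa_j+\theta_j/8$, so that $\kappa_j<1/4$. Let $y_1(k)=b(C_{t_1(k)})$. Let $y_{j+1}(k)$ be the point of $Z_{\kappa_{j+1}}(C_{t_{j+1}(k)})$ nearest to $y_j(k)$, which is unique by (2). Parts (i) and (iii) of Theorem 2 give

$$\|y_{j+1}(k)-y_j(k)\|\le r_j,\qquad y_j(k)\in Z_{\kappa_{j+1}}(C_k)+r_jB\subset C_k+r_jB.$$

Consequently, the point

$$u^k=\lim_{j\to\infty}y_j(k)=y_1(k)+\sum_{j\ge1}\big(y_{j+1}(k)-y_j(k)\big)\tag{13}$$

exists and belongs to $C_k$. It depends only on $C_1,\dots,C_k$.

We bound the movement of each term in (13). Counting its initial step from $0=b(\mathbb R^m)$, the point $y_1(k)$ moves at most $n_1+1\le2n_1$ times. By Theorem 2(ii), the squared lengths of these moves sum to at most $384\mu m$. The $j$th term of the series has norm at most $r_j$, and it changes only when $t_{j+1}(k)$ changes. By the Cauchy–Schwarz inequality,

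$$\sum_{k\ge1}\|u^k-u^{k-1}\|\le\sqrt{768\mu m\,n_1}+\sum_{j\ge1}(1+2n_{j+1})r_j\le c_1\sqrt\mu\,m.$$

The same count proves (12). Indeed, the square root is subadditive, and $\sum_jn_{j+1}\sqrt{r_j}<\infty$ by (3).

For general sets, let $u^k=0$ as long as $0\in C_k$. After that, let $R_k$ be the least integer power of $2$ with $R_k\ge\operatorname{dist}(0,C_k)$. On each phase in which $R_k$ has a constant value $R$, start the construction afresh for the sets $(\sqrt m/R)C_k$ and scale its points back.

The movement in a phase, counted from $0$, is at most $c_1\sqrt{\mu m}\,R$. Passing from one phase to the next costs no more than passing through $0$, which at most doubles the bound. The values of $R$ used up to time $T$ sum to at most $2R_T\le4\operatorname{dist}(0,C_T)$. This proves (11). If the distances are bounded, there are only finitely many phases, and (12) follows. $\square$

### 4.2 Solving the equilibrium problem

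Chasing the sets $\{y:F(x^k,y)\le0\}$ is not enough, because they do not exclude the current point. We therefore insert short trial moves, as in combined relaxation methods (Konnov 2001). Their lengths must be summable. Property (12) is what prevents convergence to a point that is not a solution.

Fix $0<\varepsilon\le1$ and put $\varepsilon_k=\varepsilon/(8k^2)$. Let $(q_n)_{n\ge0}$ be dense in $K$. Let $n(k)$ be the exponent of $2$ in the prime factorization of $k$. All choices below are made by a fixed selection rule.

**Algorithm 1** Set $C_0=K$ and $u^0=w^0=x^0$. For $k=1,2,\dots$, perform the following steps.

*Step 1.* If $F(w^{k-1},\cdot)\ge0$ on $K$, stop. Otherwise choose $y^k\in K$ with $F(w^{k-1},y^k)<0$, taking $y^k=q_{n(k)}$ whenever this point qualifies. Move to

$$z^k=(1-\tau_k)w^{k-1}+\tau_ky^k,\qquad\tau_k=\frac{\varepsilon_k}{1+\|y^k-w^{k-1}\|}.$$

*Step 2.* If $F(z^k,\cdot)\ge0$ on $K$, stop. Otherwise choose $v^k\in K$ with $F(z^k,v^k)<0$. Put

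$$C_k=\{y\in C_{k-1}:F(z^k,y)\le0\},$$

and obtain $u^k\in C_k$ from Theorem 3. Move to $w^k=(1-s)u^k+sv^k$, where $s\in(0,1]$ is small enough that $\|w^k-u^k\|\le2^{-k}\varepsilon_k$.

The visited points $x^0,x^1,x^2,\dots$ are $w^0,z^1,w^1,\dots$. Thus Algorithm 1 is a method in the sense of Definition 2.

**Theorem 4** *Assume (2), (P1)–(P3) and $M(F,K)\ne\emptyset$. Then Algorithm 1 is well defined, and:*

*(i) every move made before stopping satisfies $F(x^k,x^{k+1})<0$;*

*(ii) $L\le c\sqrt{\mu m}\,\operatorname{dist}(x^0,M(F,K))+\varepsilon$;*

*(iii) the sequence $(x^k)$ converges to a point of $S(F,K)$.*

*In particular, for a solvable monotone or pseudomonotone problem, these conclusions hold with $S(F,K)$ in place of $M(F,K)$.*

*Proof* By (P3), each $C_k$ is closed and convex. It contains $M(F,K)$, so the algorithm is well defined and $\operatorname{dist}(x^0,C_k)\le\operatorname{dist}(x^0,M(F,K))$.

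By (P1) and (P3),

$$F(w^{k-1},z^k)\le\tau_kF(w^{k-1},y^k)<0,\qquad F(z^k,w^k)\le sF(z^k,v^k)<0.$$

This proves (i). The triangle inequality gives $L\le\sum_k\|u^k-u^{k-1}\|+4\sum_k\varepsilon_k$. Since $4\sum_k\varepsilon_k\le\varepsilon$, assertion (ii) follows from (11).

If the algorithm stops, it stops at a solution. Otherwise $u^k$, $w^k$ and $z^k$ have a common limit $\bar x\in K$. Suppose that $F(\bar x,y)<0$ for some $y\in K$.

Take a simplex in $K$ that spans the affine hull of $K$, and shrink it towards $y$. By convexity, we obtain a simplex $\Sigma\subset K$ of the same dimension such that $F(\bar x,\cdot)<0$ at its vertices. By (P2) and (P3), $F(x,\cdot)<0$ on all of $\Sigma$ whenever $x\in K$ is close enough to $\bar x$. Choose $n$ and $\rho>0$ with $(q_n+\rho B)\cap\operatorname{aff}K\subset\Sigma$.

Let $k$ be large with $n(k)=n$. Then $y^k=q_n$. We claim that $\|u^k-w^{k-1}\|>\tau_k\rho$. If not, the point

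$$y'=q_n+\frac{1-\tau_k}{\tau_k}(w^{k-1}-u^k)$$

belongs to $\Sigma$, and $z^k=(1-\tau_k)u^k+\tau_ky'$. This gives the contradiction

$$0=F(z^k,z^k)\le(1-\tau_k)F(z^k,u^k)+\tau_kF(z^k,y')<0.$$

Hence $\|u^k-u^{k-1}\|\ge\tau_k\rho-2^{1-k}\varepsilon_{k-1}$. The right-hand side is at least a fixed positive multiple of $k^{-2}$ for all large $k$ with $n(k)=n$. These indices form an arithmetic progression, which contradicts (12). Therefore $\bar x\in S(F,K)$. $\square$

## 5 Lower bounds

The lower bounds allow arbitrary moves, advantageous or not. We adapt the cube of Friedman and Linial (1993), and the Hadamard variant used by Bubeck et al. (2020), to smooth monotone problems.

**Lemma 6** *Let $K$ be compact and convex, $x^0\in K$, $\lambda>0$, and $\|a_i\|_*\le1$ for $i=1,\dots,n$. Suppose that for each $e\in\{-1,1\}^n$ there is $x_e\in K$ with $\langle a_i,x_e-x^0\rangle=\lambda e_i$ for all $i$.*

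*Then there are smooth convex functions $f_e\ge0$ with $f_e(x_e)=0$ and the following property. Every randomized method that solves all the problems*

$$F_e(x,y)=\langle\nabla f_e(x),y-x\rangle$$

*has expected movement at least $\lambda n/8$ on one of them.*

*Proof* By translation and scaling, take $x^0=0$ and $\lambda=1$. Let $\beta$ be an upper bound for all $|\langle a_i,x\rangle|$ with $x\in K$. Put $\omega_i=(8\beta+8)^{-i}$ and

$$h_e(x)=\max\Big\{0,\ \max_{i\le n}\ \omega_i\big(\tfrac12-e_i\langle a_i,x\rangle\big)\Big\}.$$

Let $f_e$ be the convolution of $h_e$ with a fixed smooth even probability density supported in $B/8$. Then $f_e$ is convex, $f_e\ge h_e$ and $f_e(x_e)=0$. The solutions of $EP(F_e,K)$ are the minimizers of $f_e$ on $K$. Each of them therefore satisfies $e_i\langle a_i,x\rangle\ge1/2$ for all $i$.

Suppose that $x\in K$ and $e_i\langle a_i,x\rangle\le1/4$. On $x+B/8$, the $i$th term of $h_e$ is at least $\omega_i/8$. Every later term is at most $\omega_{i+1}(\beta+5/8)<\omega_i/8$. Thus $F_e(x,\cdot)$ does not depend on $e_{i+1},\dots,e_n$.

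Choose $e$ uniformly at random. Put $k_0=0$, and let $k_i$ be the first index $k$ such that $e_l\langle a_l,x^k\rangle>1/4$ for all $l\le i$. These indices are nondecreasing and almost surely finite. By the preceding paragraph, $k_i$ and $x^{k_i}$ are determined by $e_1,\dots,e_i$ and the seed.

It follows that $e_{i+1}\langle a_{i+1},x^{k_i}\rangle\le0$ with probability at least $1/2$. On this event, $\|x^{k_{i+1}}-x^{k_i}\|\ge1/4$. Summing over $i=0,\dots,n-1$ gives an average movement of at least $n/8$. $\square$

**Theorem 5** *Measure distances in the $\ell_p$ norm, $1<p\le\infty$, and put $\rho_p(m)=m^{\max\{1/2,\,1-1/p\}}$.*

*(i) For every $\varepsilon>0$, some deterministic method solves every solvable problem satisfying (P1)–(P4), with*

$$L\le c\,\max\{1,(p-1)^{-1/2}\}\,\rho_p(m)\operatorname{dist}(x^0,S(F,K))+\varepsilon.$$

*(ii) Let $D>0$ and $K=x^0+DB$. Suppose that a randomized method solves all problems on $K$ with smooth bifunctions satisfying (P1)–(P4). Then its expected movement is at least $\rho_p(m)D/12$ on one of them.*

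*Proof* (i) For $p\le2$, apply Theorem 4 and Example 1. For $p>2$, use the Euclidean method and the inequalities $\|x\|_p\le\|x\|_2\le m^{1/2-1/p}\|x\|_p$.

(ii) The bifunctions in Lemma 6 are smooth and satisfy (P1)–(P4). For $p\ge2$, apply the lemma to the coordinate vectors, with $n=m$ and $\lambda=Dm^{-1/p}$.

For $p<2$, choose a power of two $n$ with $m/2<n\le m$. Let $H_1,\dots,H_n$ be the rows of a Hadamard matrix of order $n$, padded with zeros. Put

$$a_i=n^{1/p-1}H_i,\qquad\lambda=\frac D{\sqrt n},\qquad x_e=x^0+\lambda n^{-1/p}\sum_ie_iH_i.$$

Then $\|a_i\|_*=1$ and $\langle a_i,x_e-x^0\rangle=\lambda e_i$. Since $\|\sum_ie_iH_i\|_2=n$, we also have $\|x_e-x^0\|_p\le\lambda\sqrt n=D$. Lemma 6 gives the bound $D\sqrt n/8\ge D\sqrt m/12$. $\square$

**Remark 2** The proof of (ii) also works for $p=1$. For $m\ge3$, comparing $\ell_1$ with $\ell_p$ for $p=1+1/\log m$ gives the upper bound $O(\sqrt{m\log m})$. Thus a gap of $\sqrt{\log m}$ remains for the $\ell_1$ norm.

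## 6 Application to Becker's household behavior theory

### 6.1 A household that learns its tastes

We use the experience-dependent model of Cruz Neto et al. (2022). A bundle lists $m$ quantities of goods and of time. Given full prices $\pi\in\mathbb R^m_{++}$ and a full income $W>0$, the feasible bundles form the set

$$K=\{y\in\mathbb R^m_+:\langle\pi,y\rangle\le W\}.$$

After performing the bundle $x$, the household evaluates bundles by a utility function $g_x(\cdot)$. We assume that $g_x(y)$ is jointly continuous and concave in $y$. The loss from moving,

$$F(x,y)=g_x(x)-g_x(y),$$

then satisfies (P1)–(P3). The household knows $g_x(\cdot)$ only for the bundles $x$ that it has performed, so its behavior is a method in the sense of Definition 2.

We take the Euclidean distance $\|y-x\|_2$ as the inconvenience of a move. This is a cost of changing, whereas Cruz Neto et al. (2022) use costs of production. A move is *worthwhile* at a ratio $\xi>0$ if

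$$g_x(y)-g_x(x)\ge\xi\|y-x\|_2.$$

A *desire* is a solution of (1). No move away from a desire is worthwhile, whatever the ratio.

### 6.2 The cost of reaching a desire

**Theorem 6** *Consider the model above.*

*(i) Assume (P4), and let $x^0\in K$ and $\varepsilon>0$. Desires exist. Let $D$ be the distance from $x^0$ to the set of desires. The household can converge to a desire by moves that are each worthwhile at some positive ratio, with total inconvenience at most $c\sqrt m\,D+\varepsilon$.*

*(ii) Let $m\ge2$, let $x^0\in\mathbb R^m_{++}$ satisfy $\langle\pi,x^0\rangle=W$, and let $0<D\le\min_ix_i^0$. Consider the households that satisfy (P4) and have utility $g_x(y)=\langle\alpha(x),y\rangle$ with smooth positive weights. Suppose that a randomized method converges to a desire for each of them. Then, for one such household with a desire within distance $D$ of $x^0$, its expected total inconvenience is at least $\sqrt{m-1}\,D/8$.*

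*Proof* (i) Desires exist by Theorem 1. Apply Theorem 4 with $\mu=1$. The $k$th move is worthwhile at the ratio

$$\xi_k=\frac{-F(x^k,x^{k+1})}{\|x^{k+1}-x^k\|_2}>0.$$

(ii) Let $a_1,\dots,a_{m-1}$ be an orthonormal basis of $\pi^\perp$. Put $\lambda=D/\sqrt{m-1}$ and $x_e=x^0+\lambda\sum_ie_ia_i\in K$. Take the functions $f_e$ of Lemma 6 and set $\alpha_e=t\pi-\nabla f_e$, with $t>0$ so large that every $\alpha_e$ is positive on $K$.

The resulting loss is $F_e(x,y)-t\langle\pi,y-x\rangle$. It is monotone and carries the same information as $F_e$. Its desires are the minimizers of $f_e-t\langle\pi,\cdot\rangle$ on $K$. The point $x_e$ minimizes both terms separately, so it is a desire, and every desire minimizes $f_e$. The method therefore yields a method that solves all the problems $EP(F_e,K)$ with the same movement. Lemma 6 gives the bound. $\square$

**Remark 3** Cruz Neto et al. (2022) leave aside variational traps, that is, positions that are worthwhile to reach and not worthwhile to leave. The limit in Theorem 6(i) is such a position, provided that the ratio may vary along the transition, as it does in their scheme. We do not claim that the ratios $\xi_k$ stay away from zero.

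## 7 Conclusion

For monotone equilibrium problems learned by experience, the worst-case Euclidean movement needed to reach a solution is of order $\sqrt m$ times the initial distance. Requiring every move to be advantageous does not change this order. The proof also determines the Euclidean competitive ratio of nested convex body chasing up to a universal constant.

The constants are large and have not been optimized. The construction uses high-dimensional integrals and a limit along an ultrafilter, and we make no claim about its computational cost. An efficient implementation, the exact order for the $\ell_1$ norm, and the case of sets that are not nested are not addressed here.
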